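# Nearly Tight Query Bounds for Random-Walk Probabilities to a Random Target in Undirected Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee and Lofgren estimate an $\ell$-step transition probability of size $\delta$, for a uniformly random target in a sparse Markov chain, in time $\widetilde O(\ell^{3/2}\delta^{-1/2})$. We determine how far the number of graph queries can be reduced for simple random walk on undirected planar graphs, and more generally on graphs that exclude a fixed clique minor. For bounded degree, fixed relative error and $C\log(1/\delta)\le \ell\le 1/\delta$, the answer is $\widetilde\Theta(\ell^{2/3}\delta^{-1/3})$. If the source is also random, it is $\widetilde\Theta(\ell^{3/4}\delta^{-1/4})$. In both cases we also find the dependence on the maximum degree. The lower bounds hold on forests, against every randomized algorithm, and a modification of the Banerjee–Lofgren estimator attains them. The exponent $1/3$ returns to $1/2$ if we drop the randomness of the target, the degree bound, the excluded minor or the assumption that the graph is undirected.

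## 1 Introduction

Bidirectional estimators combine a local exploration around a target with random walks from a source. They detect a probability $\delta$ with about $\delta^{-1/2}$ work, where sampling alone needs $\delta^{-1}$. Banerjee and Lofgren [1] obtained this speedup for multi-step transition probabilities in every sparse Markov chain, on average over the target. Their analysis uses sparsity only through the average degree. We ask how much more can be gained when the graph is sparse in the stronger sense of being planar or excluding a minor.

Let $P$ be simple random walk on a finite undirected graph with $n$ vertices and degrees $d(u)\le\Delta$. A walk at an isolated vertex stays there. Given a source $s$, a target $t$ and a length $\ell\ge1$, we want to estimate $p=P^\ell(s,t)$. Following [1], we call an estimator *accurate* if, for every pair $(s,t)$, its output satisfies

$$|\widehat p-p|<\max\{\epsilon p,\delta\}\tag{1}$$

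with probability at least $2/3$. The relative error $\epsilon\in(0,1/2]$ is fixed throughout.

A *query* names any vertex and asks for its degree or its $i$th neighbor. We measure the expected number of queries in three regimes, indexed by the number $j$ of random endpoints:

- $j=0$: the source and the target are arbitrary.
- $j=1$: the source is arbitrary and the target is uniform, as in [1].
- $j=2$: the source and the target are independent and uniform.

Tildes hide powers of $\log(1/\delta)$. Constants in the upper bounds may depend on $\epsilon$ and on the excluded minor. Nothing depends on $n$.

### 1.1 Our Results

The answer is governed by

$$Q_j=\min\left\{\Big(\frac{\ell}{\delta}\Big)^{1/2},\ \Big(\frac{\Delta^{j}\ell^{j+1}}{\delta}\Big)^{1/(j+2)}\right\}.\tag{2}$$

For $j\in\{1,2\}$, the second term is the smaller one exactly when $\Delta^2\ell\delta<1$.

**Theorem A** (see Section 2.3). *Let $\delta$ be small, $C\log(1/\delta)\le\ell\le1/\delta$ and $\Delta\ge3$. Every estimator that is accurate on forests of maximum degree at most $\Delta$ needs $\widetilde\Omega(Q_j)$ queries in regime $j$.*

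**Theorem B** (see Section 3.3). *Fix $h$, and let $\ell\le 1/\delta$ and $j\in\{1,2\}$. There is an estimator, accurate on all undirected graphs, that makes $\widetilde O(Q_j)$ queries in regime $j$ on $K_h$-minor-free graphs of maximum degree at most $\Delta$.*

We also treat graphs with no excluded minor. For fixed $\Delta\ge3$ and $C\log(1/\delta)\le\ell\le1/\delta$, this gives the following query complexities, up to logarithmic factors.

| Undirected graphs | Arbitrary pair | Random target | Random pair |
|---|---|---|---|
| All | $\ell^{1/2}\delta^{-1/2}$ | $\ell^{1/2}\delta^{-1/2}$ | $\ell^{1/2}\delta^{-1/2}$ |
| Forests, planar, or $K_h$-minor-free ($h\ge3$) | $\ell^{1/2}\delta^{-1/2}$ | $\ell^{2/3}\delta^{-1/3}$ | $\ell^{3/4}\delta^{-1/4}$ |

Neither planarity nor a random endpoint helps on its own. When they are combined, each random endpoint adds one to the denominator of the exponent.

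The last two entries of the second row come with running times $\widetilde O(\ell^{4/3}\delta^{-1/3})$ and $\widetilde O(\ell^{3/2}\delta^{-1/4})$. So the exponents of $\delta$ are optimal for time as well. We prove the exponents of $\ell$ optimal only for queries.

### 1.2 Existing Approaches and Bounds

The estimator of [1] grew out of FAST-PPR [2], an algorithm for personalized PageRank. That paper also proves an $\Omega(\delta^{-1/2})$ lower bound, using the random cubic graphs of Goldreich and Ron [3]. Lofgren, Banerjee and Goel [4] use reversibility to obtain worst-case bounds on undirected graphs, including bounds for walks of fixed length. Their exponent of $1/\delta$ is again $1/2$.

Recent work has concentrated on PageRank. Bertram et al. [5] prove tight bounds on directed graphs for constant teleport probability, and Bertram and Jensen [6] treat undirected graphs. Like the lower bounds in [5], ours hide one small change among many possible locations. Cui, Wei and Yang [7] study the dependence on the teleport probability in undirected graphs. The first row of our table is a fixed-length counterpart of that line of work. Instance-optimality for single-pair PageRank is studied in [8], but such a guarantee does not by itself identify the cost on a given class. We know of no earlier source for the exponents $1/3$ and $1/4$ on minor-free graphs.

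Our upper bound draws on several known ideas. Combining pushes from both endpoints with sampling appears in [9, Chapter 5] and in [8]. Pushing only the excess over a capacity is the rule of the divisible sandpile [10], and it also arises in regularized PageRank [11]. We control the variance with Starr's maximal inequality [12].

The geometric input is the uniformization theorem of Kelner, Lee, Price and Teng [13], which Lee [14] applied to random walks on limits of minor-free graphs. Our Lemma 4 adapts that approach, using the martingale and embedding methods of [15, 16].

## 2 The Lower Bound

### 2.1 Construction

We allow the estimator stronger queries in this section. One query returns all neighbors of a vertex, together with their degrees.

Let $T$ be a connected graph with $N$ leaves, in which no vertex is adjacent to more than two leaves. Let $T'$ be a disjoint copy, and write $v'$ for the copy of $v$. Put $G_0=T\cup T'$.

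For a leaf $x$ with neighbor $y$, obtain $G_x$ from $G_0$ by replacing the edge $y'x'$ with $y'x$. This glues the two copies at $x$ and leaves $x'$ isolated. Only queries at $x,x',y,y'$ receive different answers. Hence **each query distinguishes $G_x$ from $G_0$ for at most two values of $x$.**

Our main choice of $T$ is a tree. Its root $o$ has $D\ge2$ children, every other internal vertex has two children, and all leaves lie at depth $H\ge2$. It has $N=D2^{H-1}$ leaves and fewer than $2N$ vertices. With this choice, $G_0$ and all the $G_x$ are forests.

### 2.2 Intuition for the Construction

Take $D=2$ and ignore factors of $\ell$ and logarithms. Finding the glued leaf takes about $N$ queries. A walk moves from the root to a specified leaf with probability about $1/N$, and the same is true in the opposite direction.

A walk from $o$ to $o'$ makes two such moves, so $p\approx N^{-2}$. A random target, however, is usually near the bottom of its tree, and reaching it takes a third move. A random source adds a fourth. Solving $N^{-(j+2)}=\delta$ gives the exponents.

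### 2.3 Analysis

Write $X_0,X_1,\dots$ for the walk on $T$ and $\tau_v$ for the hitting time of $v$. Define

$$\Phi_k(s,t)=\mathbb P_s[\tau_x\le k,\ X_k=t].$$

**Lemma 1.** *For $s,t\in T$ with $t\ne x$, the $k$-step probability from $s$ to $t'$ in $G_x$ is $\Phi_k(s,t)/2$.*

*Proof.* Identifying each $v'$ with $v$ maps the walk on $G_x$ to the walk on $T$. At every departure from $x$, the walk chooses a copy by a fair coin that is independent of the projected walk. It ends at $t'$ exactly when the projected walk visits $x$, ends at $t$, and the last coin selects $T'$. ∎

**Lemma 2.** *Let $T$ be the tree above. Let each of $s,t$ be the root or a leaf, and let $j$ count the leaves among the two. If $k\ge100H$ and $k\equiv\operatorname{dist}(s,t)\pmod 2$, then for an absolute constant $c>0$,*

$$\Phi_k(s,t)\ \ge\ \frac{c}{HN}\,\min\Big\{1,\frac kN\Big\}\,\min\Big\{1,\frac{Dk}N\Big\}^{j}.$$

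*Proof.* We first show that every leaf $z$ satisfies

$$P^i(o,z)\ge\frac1{8N}\qquad\text{for } i\ge6H,\ \ i\equiv H\pmod 2.\tag{3}$$

The depth of the walk is a reversible chain on $\{0,\dots,H\}$, with drift at least $1/3$ until it reaches $H$. It therefore reaches $H$ in expected time at most $3H$, and by time $6H$ with probability at least $1/2$. The stationary probability of depth $H$ exceeds $1/4$. In a reversible chain, the return probability at any even time is at least the stationary probability. So the walk is at depth $H$ at time $i$ with probability at least $1/8$. All leaves are equally likely, which proves (3).

Symmetry and reversibility also give, for every $i$,

$$P^i(o,z)\le 1/N,\qquad P^i(z,o)=D\,P^i(o,z).\tag{4}$$

Next we bound hitting probabilities. Put $m=\lfloor k/4\rfloor\ge 25H$ and $\mathcal V(u,v)=\sum_{i=0}^mP^i(u,v)$. By (3) and (4),

$$\mathcal V(o,z)\ge \frac m{32N},\qquad \mathcal V(z,o)\ge\frac{Dm}{32N}.$$

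A walk from $v$ visits $v$ an expected $d(v)R_{\rm eff}(v,A)$ times before hitting a set $A$, where $R_{\rm eff}$ is effective resistance. This equals $H$ for $v=z$ and $A=\{o\}$. It is at most $2$ when $v=o$ and $A$ is the set of leaves. Bounding later visits by (4) gives

$$\mathcal V(z,z)\le H+\frac mN,\qquad \mathcal V(o,o)\le2+\frac{Dm}N.$$

Since $\mathbb P_u[\tau_v\le m]\ge\mathcal V(u,v)/\mathcal V(v,v)$, we obtain

$$\mathbb P_o[\tau_z\le m]\ge\frac{\min\{1,m/N\}}{64H},\qquad \mathbb P_z[\tau_o\le m]\ge\frac{\min\{1,Dm/N\}}{96}.\tag{5}$$

Now require the walk to complete the following stages in order, each within $m$ steps:

1. If $s$ is a leaf, go to $o$.
2. Go from $o$ to $x$.
3. If $t$ is a leaf, return to $o$.

At least $m\ge6H$ steps remain, and their number has the right parity because $T$ is bipartite. Either the walk is at $o$ and $t$ is a leaf, or it is at $x$ and $t=o$. In both cases it ends at $t$ with probability at least $1/(8N)$, by (3) and (4). The strong Markov property and (5) complete the proof. ∎

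**Theorem 1.** *There are absolute constants $C,\delta_0>0$ such that the following holds for $\delta\le\delta_0$, $C\log(1/\delta)\le\ell\le1/\delta$, $\Delta\ge3$ and $j\in\{0,1,2\}$.*

*(a) An estimator that is accurate on all forests of maximum degree at most $\Delta$ makes $\Omega(Q_j/\log(1/\delta))$ expected queries in regime $j$ on one of them.*

*(b) An estimator that is accurate on all graphs of maximum degree at most $3$ makes $\Omega(\sqrt{\ell/\delta})$ expected queries in regime $j$ on one of them.*

*Proof.* **Parameters for (a).** Define

$$\varphi_j(N)=\frac1N\min\Big\{1,\frac\ell N\Big\}\min\Big\{1,\frac{\Delta\ell}N\Big\}^j.$$

We have $\max\{\ell,\delta^{-1/4}\}\le Q_j\le1/\delta$, and (2) gives $\varphi_j(Q_j)\ge\delta$. Since $N\varphi_j(N)$ is nonincreasing,

$$\varphi_j(N)\ge\delta Q_j/N\qquad\text{for }N\le Q_j.\tag{6}$$

Let $N$ be the largest power of two below $c_1Q_j/\log(1/\delta)$, where $c_1$ is a small constant. For small $\delta_0$ we have $N\ge 24$.

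If $j=0$, take $D=2$. Otherwise let $D$ be the largest power of two that is at most $\min\{\Delta,N/2\}$, so that $\min\{1,D\ell/N\}\ge\frac12\min\{1,\Delta\ell/N\}$. In both cases the tree has $2\le H\le\log_2(1/\delta)$, and all degrees in $G_0$ and $G_x$ are at most $\Delta$.

**Hard pairs.** The hard source is $o$ if $j\le1$. If $j=2$, all leaves of $T$ are hard sources. The hard target is $o'$ if $j=0$. If $j\ge1$, all leaves of $T'$ are hard targets.

One value $k\in\{\ell-1,\ell\}$ has the parity that Lemma 2 requires for all these pairs. If it is $\ell-1$, we move the hard targets by one step: to a child of $o'$ when $j=0$, and to the parents of the leaves of $T'$ when $j\ge1$. The additional step has probability at least $1/2$, and each of these parents has a leaf child other than $x'$.

Lemmas 1 and 2 and inequality (6) show that every hard pair $(s,t)$ with $t\ne x'$ has

$$p=\Omega\big(\varphi_j(N)/H\big)=\Omega(\delta/c_1)$$

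in $G_x$. Choose $c_1$ so that this is at least $3\delta$. In $G_0$ the same pair has $p=0$. An output satisfying (1) is therefore above $\delta$ in $G_x$ and below $\delta$ in $G_0$.

**Counting queries.** Fix a hard pair and choose the leaf $x$ uniformly. Run the estimator on $G_0$ and $G_x$ with the same random bits. Except with probability $1/12$, the first $\lfloor N/24\rfloor$ queries of the run on $G_0$ receive the same answers in $G_x$.

The output on $G_x$ exceeds $\delta$ with probability at least $\frac23(1-\frac1N)\ge\frac7{12}$. On $G_0$ this probability is at most $\frac13$. So the run on $G_x$ makes more than $N/24$ queries with probability at least

$$\frac7{12}-\frac13-\frac1{12}=\frac16.$$

Average over the hard pairs and fix the worst $x$. For $j\ge1$ the hard targets form at least one eighth of the vertices, and for $j=2$ the hard sources form at least one quarter. The expected cost in regime $j$ is thus $\Omega(N)$, which proves (a).

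**Part (b).** Take a cubic expander with $N$ edges. Form $T$ by subdividing each edge and attaching a leaf to each subdividing vertex. This graph is bipartite and has maximum degree $3$. Its conductance is $\Omega(1)$, so its second eigenvalue satisfies $\lambda_2\le1-\Omega(1)$. With $\pi$ the stationary distribution, the spectral expansion gives

$$P^i(u,v)=\pi(v)\big(1+(-1)^{i+\operatorname{dist}(u,v)}\big)+O(\lambda_2^i).$$

Suppose $N\le 1/\delta$, and put $m=\lfloor\ell/2\rfloor$. Then $\mathcal V(s,x)=\Omega(\ell/N)$ and $\mathcal V(x,x)=O(1+\ell/N)$. As in Lemma 2, it follows that $\Phi_\ell(s,t)=\Omega(\varphi_0(N))$ whenever $\operatorname{dist}(s,t)\equiv\ell\pmod2$. For each $s$, this covers a constant fraction of the targets.

Take $N$ to be a small constant multiple of $Q_0=\sqrt{\ell/\delta}$. By (6) and Lemma 1, the corresponding pairs have $p\ge3\delta$ in $G_x$, unless the target is $x'$. The counting argument above applies unchanged. ∎

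## 3 A Matching Bidirectional Estimator

### 3.1 Algorithm

An isolated endpoint can be handled with $O(1)$ queries, so we assume there are no isolated vertices. Write $\operatorname{vol}(S)=\sum_{u\in S}d(u)$, and let $\mathbf e_v$ be the indicator row vector of $v$.

The push procedure of [1] bounds the residual of a vertex separately at each time step. We give each vertex a single capacity for all time steps, and push only what exceeds it.

**Algorithm 1: CAPPED-PUSH$(v,\theta)$**

1. Set $\mu^0=\mathbf e_v$.
2. For $i=0,\dots,\ell$, set
$$r^i(u)=\min\Big\{\mu^i(u),\ \theta d(u)-\sum_{k<i}r^k(u)\Big\},\qquad q^i=\mu^i-r^i,\qquad\mu^{i+1}=q^iP.$$
3. Return the sparse vectors $q^i,r^i$ and the total residual $\rho=\sum_{i,u}r^i(u)$.

**Algorithm 2: CAPPED-ESTIMATE$(s,t,\theta_s,\theta_t)$**, where $\theta_s,\theta_t\in(0,1]$

1. Obtain $q_s^i,r_s^i,\rho_s$ from CAPPED-PUSH$(s,\theta_s)$.
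2. Obtain $q_t^i,r_t^i,\rho_t$ from CAPPED-PUSH$(t,\theta_t/d(t))$. Put
$$\bar q^i(u)=\frac{d(t)}{d(u)}q_t^i(u),\qquad \bar r^i(u)=\frac{d(t)}{d(u)}r_t^i(u).$$
3. Set $\beta=2+\ln(d(t)/\theta_t)$, $\gamma=2e\beta\theta_t$ and $n_f=\lceil6\gamma\rho_s/(\epsilon\delta)\rceil$.
4. Independently $n_f$ times, draw $(u,i)$ with probability $r_s^i(u)/\rho_s$, walk for $k=\ell-i$ steps from $X_0=u$, and record $Z=\sum_{a=0}^k\bar r^{k-a}(X_a)$. Let $\bar Z$ be the average of these scores.
5. Return
$$\widehat p=q_s^\ell(t)+\sum_{i=0}^\ell\langle r_s^i,\bar q^{\ell-i}\rangle+\rho_s\bar Z.$$

### 3.2 Intuition for the Estimator

The analysis in [1] observes that a probability distribution has at most $1/\theta$ entries above $\theta$. This is sharp only when most of the mass spreads over about $1/\theta$ vertices.

In a bounded-degree minor-free graph, a short walk from a typical vertex cannot spread that far. It leaves a suitable set of $M$ vertices with probability only about $\ell/M$. CAPPED-PUSH therefore retains a residual of about $\theta M+\ell/M$, which is about $\sqrt{\ell\theta}$ for the best $M$. The algorithm never needs to find this set.

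At the target, a small residual means that few vertices fill up, so the push is cheap. At the source, it also means that little mass is left to sample. These two savings match the two additional moves in Section 2.2.

### 3.3 Performance Analysis

Let $\operatorname{esc}_v(S)$ be the probability that the walk from $v$ is outside $S$ at some time in $\{0,\dots,\ell\}$.

**Lemma 3.** *CAPPED-PUSH$(v,\theta)$ makes $O(1+\rho/\theta)$ queries and takes $O(\ell(1+\rho/\theta))$ arithmetic and dictionary operations. For every $k\le\ell$ and every vertex set $S$,*

$$\mathbf e_vP^k=q^k+\sum_{i=0}^kr^iP^{k-i},\tag{7}$$

$$\rho\le\min\{1,\ \theta\operatorname{vol}(S)+\operatorname{esc}_v(S)\}.\tag{8}$$

*Proof.* Equation (7) follows by induction from $q^kP=q^{k+1}+r^{k+1}$.

For (8), run a walk from $v$, and stop it at vertex $u$ at time $i$ with probability $r^i(u)/\mu^i(u)$. By induction, it arrives at $(u,i)$ unstopped with probability $\mu^i(u)$ and stops there with probability $r^i(u)$. Thus $\rho$ is the probability that it stops by time $\ell$. It stops inside $S$ with probability at most $\theta\operatorname{vol}(S)$, and outside $S$ with probability at most $\operatorname{esc}_v(S)$.

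Finally, $q^i(u)>0$ only if $u$ holds its full capacity $\theta d(u)$. The full vertices have volume at most $\rho/\theta$. We read their adjacency lists and their neighbors' degrees once, and reuse them in each round. ∎

The next theorem shows that the shared capacity keeps the number of sampled walks free of any factor of $\ell$.

**Theorem 2.** *On every undirected graph, for all $s,t$ and all $\theta_s,\theta_t\in(0,1]$, Algorithm 2 is unbiased and has variance at most $\epsilon\delta p/3$. In particular, it is accurate.*

*Proof.* Apply (7) at $t$, and use $d(u)P^a(u,w)=d(w)P^a(w,u)$. This gives

$$P^k(u,t)=\bar q^k(u)+g_k(u),\qquad g_k(u):=\mathbb E_u\sum_{a=0}^k\bar r^{k-a}(X_a).$$

Substituting into (7) at $s$ yields

$$p=q_s^\ell(t)+\sum_i\langle r_s^i,\bar q^{\ell-i}\rangle+\sum_i\langle r_s^i,g_{\ell-i}\rangle.$$

The last sum is $\rho_s\mathbb EZ$. Hence $\widehat p$ is unbiased, and $\rho_s\mathbb EZ\le p$.

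We claim that $g_k(u)\le\gamma$ for all $u$ and all $k\le\ell$. Take norms with respect to the measure $d(\cdot)$, and put $\beta'=\beta/(\beta-1)$. Starr's inequality [12] states that every function $f$ satisfies

$$\Big\|\sup_{a\ge0}|P^{2a}f|\Big\|_{\beta'}\le\beta\|f\|_{\beta'}.$$

(For the stationary walk, $P^af(X_a)$ is a reverse martingale whose conditional expectation given $X_0$ is $P^{2a}f(X_0)$. The inequality then follows from those of Doob and Jensen.)

Let $f$ be the indicator of $u$, and put $f^*=\sup_aP^af$. Applying Starr's inequality to $f$ and to $Pf$ gives

$$\|f^*\|_{\beta'}\le2\beta d(u)^{1/\beta'}\le2\beta d(u).$$

The function $\bar r=\sum_i\bar r^i$ satisfies $\|\bar r\|_\infty\le\theta_t$ and $\|\bar r\|_1=d(t)\rho_t\le d(t)$. Therefore

$$\|\bar r\|_\beta\le\theta_t\,(d(t)/\theta_t)^{1/\beta}\le e\theta_t.$$

Reversibility gives $P^a(u,w)\le d(w)f^*(w)/d(u)$ for every $a$. By Hölder's inequality,

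$$g_k(u)\le\frac1{d(u)}\sum_wd(w)f^*(w)\bar r(w)\le2e\beta\theta_t=\gamma,$$

which proves the claim.

For a sampled walk of length $k$, we have

$$Z^2\le2\sum_{a=0}^k\bar r^{k-a}(X_a)\sum_{b=a}^k\bar r^{k-b}(X_b).$$

Given the walk up to time $a$, the inner sum has expectation $g_{k-a}(X_a)\le\gamma$. So $\mathbb EZ^2\le2\gamma\,\mathbb EZ$, and

$$\operatorname{Var}\widehat p\le\frac{2\gamma\rho_sp}{n_f}\le\frac{\epsilon\delta p}3.$$

Since $\epsilon\delta p\le\max\{\epsilon p,\delta\}^2$, Chebyshev's inequality gives (1). ∎

We now use the excluded minor, through two published facts. The first is that $K_h$-minor-free graphs have average degree $O_h(1)$ [17]. The second is the following.

**Uniformization theorem** ([13], in the form used in [14]). *For every $h$ there is a constant $\kappa\ge1$ with the following property. For every $K_h$-minor-free graph on $n$ vertices and every $R\ge1$, there are vertex weights $\omega\ge0$ with $\sum_v\omega(v)^2\le n$ such that, when each edge $uv$ has length $(\omega(u)+\omega(v))/2$, every ball of radius $R$ contains at most $\kappa R^2$ vertices.*

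For a disconnected graph, the theorem is applied to each component.

**Lemma 4.** *In a $K_h$-minor-free graph of maximum degree at most $\Delta$, for every $R\ge1$ there are sets $S_v$ with*

$$\frac1n\sum_v\operatorname{vol}(S_v)=O(R^2),\qquad\frac1n\sum_vd(v)\operatorname{esc}_v(S_v)=O\Big(\frac{\Delta\ell\log^2(2R)}{R^2}\Big).$$

*Proof.* Take $\omega$ from the uniformization theorem, and write $\operatorname{dist}_\omega$ for the resulting distance. Let $S_v$ be the ball of radius $R$ around $v$, and put $K=\kappa R^2$. Since $u\in S_v$ exactly when $v\in S_u$,

$$\sum_v\operatorname{vol}(S_v)=\sum_ud(u)|S_u|=O(nK).$$

This is the first bound. For the second, we map the vertices to unit vectors so that leaving a ball forces a large displacement.

**The embedding.** Put $\lambda=\ln(4K)/R$ and $a=e^{-\lambda R/2}=1/(2\sqrt K)$. Give each vertex $u$ a vector $f(u)$ with coordinates

$$f_z(u)=\max\{e^{-\lambda\operatorname{dist}_\omega(z,u)}-a,\ 0\},$$

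one for each vertex $z$. Norms in this proof are Euclidean. We have $\|f(u)\|\ge f_u(u)\ge1/2$, so we may define $F(u)=f(u)/\|f(u)\|$.

The support of $f(u)$ lies within distance $R/2$ of $u$. Hence

$$u\notin S_v\quad\Longrightarrow\quad\|F(u)-F(v)\|^2=2.\tag{9}$$

Each function $\ln(f_z+a)$ is $\lambda$-Lipschitz. For adjacent $u,v$, this gives

$$|f_z(u)-f_z(v)|\le\lambda\operatorname{dist}_\omega(u,v)\,\big(f_z(u)+f_z(v)+a\big).$$

The left side is nonzero for at most $2K$ values of $z$, and $a\sqrt{2K}\le1\le\|f(u)\|+\|f(v)\|$. Therefore

$$\|f(u)-f(v)\|\le2\lambda\operatorname{dist}_\omega(u,v)\big(\|f(u)\|+\|f(v)\|\big).$$

After normalizing,

$$\|F(u)-F(v)\|\le\frac{2\|f(u)-f(v)\|}{\max\{\|f(u)\|,\|f(v)\|\}}\le8\lambda\operatorname{dist}_\omega(u,v).$$

Start the walk from $\pi(v)=d(v)/\operatorname{vol}(V)$, where $V$ is the vertex set. The squared length of an edge $uv$ is at most $(\omega(u)^2+\omega(v)^2)/2$. So

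$$\mathcal E:=\mathbb E\|F(X_1)-F(X_0)\|^2\le64\lambda^2\sum_v\pi(v)\omega(v)^2\le\frac{64\lambda^2\Delta n}{\operatorname{vol}(V)}.\tag{10}$$

**The displacement.** We use the forward and backward martingales of [15]. Put

$$A=PF-F,\qquad\xi_i=F(X_{i+1})-PF(X_i),\qquad\zeta_i=F(X_i)-PF(X_{i+1}).$$

The $\xi_i$ are martingale differences. By reversibility, the $\zeta_i$ are martingale differences in reverse time. Each of $\xi_i$, $\zeta_i$ and $A(X_i)$ has second moment at most $\mathcal E$. Telescoping gives

$$2\big(F(X_k)-F(X_0)\big)=\sum_{i<k}\xi_i-\sum_{i<\ell}\zeta_i+\sum_{k\le i<\ell}\zeta_i+A(X_0)-A(X_k).$$

For each of the five terms on the right, take the maximum of its norm over $1\le k\le\ell$, and then the root mean square. By Doob's inequality, the first and third terms each contribute at most $2\sqrt{\ell\mathcal E}$. Each of the other three contributes at most $\sqrt{\ell\mathcal E}$. Hence

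$$\mathbb E\max_{k\le\ell}\|F(X_k)-F(X_0)\|^2\le\tfrac{49}{4}\,\ell\mathcal E.$$

By (9) and Markov's inequality, $\sum_v\pi(v)\operatorname{esc}_v(S_v)\le7\ell\mathcal E$. Multiplying by $\operatorname{vol}(V)/n$ and applying (10) proves the second bound. ∎

**Theorem 3.** *Let $\delta\le1/2$ and $\ell\le1/\delta$. With suitable thresholds, Algorithm 2 has the following expected costs.*

*(a) On any undirected graph, it makes $\widetilde O(\sqrt{\ell/\delta})$ queries whenever the target, fixed or random, has $\mathbb E\,d(t)=O(1)$.*

*(b) On $K_h$-minor-free graphs of maximum degree at most $\Delta$, it makes $\widetilde O(Q_j)$ queries in regime $j\in\{1,2\}$.*

*(c) On $K_h$-minor-free graphs of bounded degree, it takes time $\widetilde O(\ell^{4/3}\delta^{-1/3})$ in regime $1$ and $\widetilde O(\ell^{3/2}\delta^{-1/4})$ in regime $2$.*

*Proof.* By Lemma 3, the number of queries is

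$$O\Big(\ell+\frac{\rho_s}{\theta_s}+\frac{d(t)\rho_t}{\theta_t}+\frac{\ell\beta\theta_t\rho_s}{\delta}\Big).\tag{11}$$

The first term is harmless, because $\ell\le Q_j$. All the thresholds chosen below are at least $\delta$, so Jensen's inequality gives $\mathbb E\beta=O(\log(1/\delta))$.

For (a), take $\theta_s=1$ and $\theta_t=\sqrt{\delta/\ell}$, and use $\rho_s,\rho_t\le1$. Minor-free graphs have bounded average degree, so this also proves (b) when $\Delta^2\ell\delta\ge1$.

For the remaining cases we have $\Delta=O(\delta^{-1/2})$. Inequality (8) gives

$$d(t)\rho_t\le\theta_t\operatorname{vol}(S_t)+d(t)\operatorname{esc}_t(S_t),\qquad \rho_s\le\theta_s\operatorname{vol}(S_s)+d(s)\operatorname{esc}_s(S_s).$$

For an endpoint with threshold $\theta$, apply Lemma 4 with $R^2=\sqrt{\Delta\ell/\theta}$. For a uniform target and a uniform source, respectively, we obtain

$$\mathbb E[d(t)\rho_t]=\widetilde O\big(\sqrt{\Delta\ell\theta_t}\big),\qquad\mathbb E\rho_s=\widetilde O\big(\sqrt{\Delta\ell\theta_s}\big).\tag{12}$$

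Now suppose $\Delta^2\ell\delta<1$.

**Random target.** Take $\theta_s=1$ and $\theta_t=(\Delta\delta^2/\ell)^{1/3}$. By (12), the expectation of (11) is

$$\widetilde O\Big(\ell+\sqrt{\frac{\Delta\ell}{\theta_t}}+\frac{\ell\theta_t}\delta\Big)=\widetilde O\Big(\Big(\frac{\Delta\ell^2}\delta\Big)^{1/3}\Big).$$

**Random pair.** Take $\theta_s=\theta_t=\theta=\sqrt{\delta/\ell}$. Since $\beta$ and $\rho_s$ are independent, the expectation of (11) is

$$\widetilde O\Big(\ell+\sqrt{\frac{\Delta\ell}\theta}\Big(1+\frac{\ell\theta^2}\delta\Big)\Big)=\widetilde O\Big(\Big(\frac{\Delta^2\ell^3}\delta\Big)^{1/4}\Big).$$

This proves (b).

Up to logarithmic factors, the running time is (11) with its second and third terms multiplied by $\ell$. Take $(\theta_s,\theta_t)=(1,(\ell\delta^2)^{1/3})$ in regime $1$, and $\theta_s=\theta_t=\sqrt\delta$ in regime $2$. Substituting (12) gives (c). ∎

## 4 Applications and Limits

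- **All minor-closed classes.** Fix a minor-closed class and a degree bound $\Delta\ge3$. Let $C\log(1/\delta)\le\ell\le\operatorname{polylog}(1/\delta)$. The optimal exponent of $1/\delta$ for a random target then takes one of three values. It is $0$ if the class omits some forest, $1/3$ if it contains every forest but omits some graph, and $1/2$ if it contains every graph. For a random pair, the values are $0$, $1/4$ and $1/2$.

  The last two cases follow from Theorems 1 and 3. In the first case, the class has pathwidth at most some constant $w$ [18]. Consider a breadth-first tree of depth at most $\ell$ rooted at $s$. A path in this tree joining the first and last bags of its path decomposition meets every bag and has at most $2\ell+1$ vertices. Deleting it leaves $O(\Delta\ell)$ trees of smaller pathwidth and diameter at most $2\ell$. By induction the ball has $O(\Delta\ell)^w$ vertices, so we can read it and compute $p$ exactly.

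- **Heat kernels and PageRank.** The same pushes and walks give an unbiased estimate $\widehat p_k$ of $p_k=P^k(s,t)$ for every $k\le\ell$. A sample whose starting time exceeds $k$ scores zero, and the proof of Theorem 2 is unchanged. For weights $\alpha_k\ge0$ of sum at most one, convexity gives
$$\operatorname{Var}\sum_k\alpha_k\widehat p_k\le\frac{\epsilon\delta}3\sum_k\alpha_kp_k.$$

  Suppose the walk length is Poisson or geometric with mean $L$, where $C\log(1/\delta)\le L\le1/\delta$. Truncating at $\ell=O(L\log(1/\delta))$ changes the answer by at most $\delta/2$, which we absorb by halving $\epsilon$ and $\delta$. Conversely, both laws put constant mass on lengths at least $L$ of each parity, so Lemma 2 and the proof of Theorem 1 apply. On $K_h$-minor-free graphs with $h,\Delta\ge3$, both diffusions therefore have query complexity $\widetilde\Theta(Q_j)$ in regime $j\in\{1,2\}$, with $L$ in place of $\ell$.

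- **Directed chains.** Reversibility cannot simply be dropped. Direct a binary tree with $N$ leaves towards its root, and let that root lead into a second binary tree directed towards $N$ absorbing leaves. Take two copies of this chain. Modify them by sending the $x$th absorbing leaf of the first copy to the $x$th entry leaf of the second.

  For $\ell\ge4\log_2N+3$, this changes $p$ from $0$ to $N^{-2}$ for a constant fraction of all pairs. Each query, in either direction, detects the change for only $O(1)$ values of $x$. The counting argument of Theorem 1 then gives $\Omega(\delta^{-1/2})$ queries. So the exponent of $\delta$ in [1] is optimal already on directed forests of bounded degree.

We leave open the optimal power of $\ell$ in the running time, and the complexity for $\ell$ below $C\log(1/\delta)$.
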